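# A Least-Norm Adjustment Process with Sharp Error Bounds for Approximating a Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caruso, Ceparano and Morgan proved that a smooth two-player game on Hilbert spaces has a unique Nash equilibrium, reached linearly by a non-convex relaxation of best responses, when the composition $\rho$ of the best response functions is Lipschitz and super monotone. We require only that the slopes of $\rho-I$ lie in a known convex set of invertible operators with norms at most $L$ and inverse norms at most $1/\mu$. Among bounded convex sets, these are exactly the ones that guarantee a unique equilibrium even after a small enlargement.

A memoryless adjustment process, which reduces to theirs in the super monotone case, finds the first player's equilibrium strategy within $(1-\mu^2/L^2)^{N/2}\|\rho(x_0)-x_0\|/\mu$ in $N$ steps. Our main result is that, in the worst case over such sets, this bound is exactly optimal for every $N$. This remains true for randomized algorithms that use derivatives of all orders and any fixed number of parallel queries. In dimension $p$, by contrast, $O(p^2\log(2+LR/(\mu\epsilon)))$ approximate evaluations of $\rho$ reduce the error from $R$ to $\epsilon$. The latter bound counts evaluations, not arithmetic operations.

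**Keywords:** Nash equilibrium; uniqueness; best response algorithm; super monotone operator; convex set of invertible operators; optimal error bound; centerpoint; local variation method.

## 1 Introduction

In a two-player game with best response functions $r_1$ and $r_2$, Nash equilibria correspond to the zeros of the *residual* $\Phi:=\rho-I$, where $\rho:=r_1\circ r_2$. Iterating $\rho$ converges when $\rho$ is a contraction. In other cases the best responses may have to be adjusted.

Caruso, Ceparano and Morgan treated in [4] smooth games on Hilbert spaces where $\rho$ is $\lambda$-Lipschitz and *super monotone*, that is, strongly monotone with a constant $\gamma>1$. They proved that the equilibrium is unique and that the iteration $x\mapsto\delta x-(\delta-1)\rho(x)$ converges for suitable $\delta>1$. Their best choice of $\delta$ and the resulting rate are
$$\nu=\frac{\lambda^2-\gamma}{\lambda^2-2\gamma+1},\qquad \Big(\frac{\lambda^2-\gamma^2}{\lambda^2-2\gamma+1}\Big)^{1/2}.\tag{1}$$
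In [5] they studied all affine relaxations of this form in ratio-bounded games. When $\Phi$ is strongly monotone with condition number $\kappa$, the rate (1) corresponds to $O(\kappa^2\log(1/\epsilon))$ steps for relative accuracy $\epsilon$. The extragradient method needs only $O(\kappa\log(1/\epsilon))$ [15, 1].

Outside the monotone setting, convex sets of invertible or surjective operators underlie the inversion and open mapping theorems of Clarke [9] and Fabian and Preiss [10]. Blanchini, Fenu, Giordano and Pellegrino [2, 3] showed how to steer to zero an unknown finite dimensional map whose Jacobian lies in a known polytope of nonsingular matrices. For contractions of a $p$-dimensional cube, Chen, Li and Yannakakis [7] and Haslebacher, Lill, Schnider and Weber [12] obtained query bounds polynomial in $p$ and logarithmic in the other parameters.

**Table 1: Related results**

| | Space | Assumption | Evaluations |
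|---|---|---|---|
| [4] | Hilbert | $\rho$ super monotone | $O(\kappa^2\log(1/\epsilon))$ |
| [15, 1] | Euclidean | $\Phi$ strongly monotone | $O(\kappa\log(1/\epsilon))$ |
| [2, 3] | Euclidean | Jacobians in a nonsingular polytope | convergent schemes |
| [12] | $[0,1]^p$ | $\rho$ an $\ell_r$-contraction | $p^2$ times a logarithm |
| Section 3 | Hilbert | slopes in a known regular set | exact worst case, about $2\kappa^2\ln(1/\epsilon)$ for large $\kappa$ |
| Section 4 | $\mathbb R^p$ | slopes in a known regular set | $O(p^2\log(\kappa/\epsilon))$ |

This paper determines how far the hypothesis of [4] can be weakened among convex conditions on the slopes of $\Phi$, and which error bound is then the best possible. We assume that these slopes lie in a *regular* set (Definition 2.1), which is given to the algorithm. The rate (1) turns out to be a special case of $\sqrt{1-\kappa^{-2}}$. That rate is achievable for every regular set with condition number $\kappa$, and no algorithm using local information can guarantee less for all of them. Acceleration, although possible on the class of [4], is therefore impossible at this level of generality.

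The least-norm direction behind the upper bound comes from [9, 2]. Theorems 2.1 and 3.1 are short quantitative Hilbert space versions of that idea. The contributions that are new, to our knowledge, are the matching lower bound (Theorem 3.2) and the logarithmic dependence on $\kappa$ for general regular sets of small effective dimension (Theorems 4.1 and 4.2). The known lower bounds for monotone maps [1] and for contractions [13] are only of order $\kappa\log(1/\epsilon)$. The larger ones in [6] concern non-convex spectral classes and algorithms with no access to the transpose.

Section 2 deals with uniqueness. Section 3 presents the adjustment process and proves that its error bound is optimal. Section 4 gives the faster scheme for finite, or nearly finite, dimension.

## 2 Uniqueness of the Nash equilibrium

Let $\Gamma=\{2,X,Y,F,G\}$ be a game on nonzero real Hilbert spaces, in which the first player maximizes $F(\cdot,y)$ and the second maximizes $G(x,\cdot)$. We always assume that the maximizers $r_1(y)$ and $r_2(x)$ exist and are unique. The equilibria are then the pairs $(\bar x,r_2(\bar x))$ with $\Phi(\bar x)=0$.

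### 2.1 Assumptions

For a set $\mathcal K$ of bounded linear operators on $X$, put $\mathcal Kv:=\{Av:A\in\mathcal K\}$ and $\mathcal K^\tau:=\{A+E:A\in\mathcal K,\ \|E\|\le\tau\}$.

**Definition 2.1** Let $0<\mu\le L$. A nonempty convex set $\mathcal K$ is *$(\mu,L)$-regular* if every $A\in\mathcal K$ is bijective and
$$\mu\|v\|\le\|Av\|\le L\|v\|\quad\text{for any }v\in X.$$
We then write $\kappa:=L/\mu$ and $k:=\sqrt{1-\kappa^{-2}}$. A set is *regular* if it is $(\mu,L)$-regular for some $\mu$ and $L$.

**Definition 2.2** For a convex set $\mathcal K$, the class $\mathcal G(\mathcal K)$ consists of the games whose residual has *slopes in $\mathcal K$*, meaning that
$$\Phi(x)-\Phi(x')\in\overline{\mathcal K(x-x')}\quad\text{for any }x,x'\in X.\tag{2}$$

**Lemma 2.1.**

*(i) If $\rho$ is continuously differentiable and $D\Phi(x)$ belongs to the convex set $\mathcal K$ for every $x$, then $\Gamma\in\mathcal G(\mathcal K)$.*

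*(ii) Every map $\Psi:X\to X$ is the residual of the game $\Gamma_\Psi$ given by $Y=X$ and*
$$F(x,y)=-\tfrac12\|x\|^2+\langle x,y+\Psi(y)\rangle,\qquad G(x,y)=-\tfrac12\|y\|^2+\langle x,y\rangle .$$

*Proof.* (i) The Riemann sums of $\int_0^1D\Phi(x'+t(x-x'))(x-x')\,dt$ lie in $\mathcal K(x-x')$.

(ii) In this game $r_2(x)=x$ and $r_1(y)=y+\Psi(y)$. ∎

The next map takes the place of the scalar factor $\delta-1$ used in [4].

**Definition 2.3** Let $\mathcal K$ be $(\mu,L)$-regular. For $u\in X$, let $g(u)$ be the element of least norm in the closure of the convex set $\{A^*u:A\in\mathcal K\}$. The *least-norm adjustment* is $V(u):=g(u)/L^2$.

When $\mathcal K$ is a polytope, computing $V(u)$ is a convex quadratic program.

**Lemma 2.2.** *Let $\mathcal K$ be $(\mu,L)$-regular and $\Gamma\in\mathcal G(\mathcal K)$. Then, for any $x,u\in X$, we have $\|V(u)\|\le\|u\|/L$ and*
$$\|\Phi(x-V(u))-\Phi(x)+u\|\le k\|u\|.\tag{3}$$

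*Proof.* Write $g=g(u)$. Each $A\in\mathcal K$ has $\|A^*\|\le L$ and $\|(A^*)^{-1}\|\le1/\mu$, so $\mu\|u\|\le\|g\|\le L\|u\|$. The minimality of $g$ gives $\langle A^*u,g\rangle\ge\|g\|^2$. Hence
$$\|u-AV(u)\|^2\le\|u\|^2-\frac{2\|g\|^2}{L^2}+\frac{\|g\|^2}{L^2}\le k^2\|u\|^2\quad\text{for any }A\in\mathcal K.$$
Since $\Phi(x)-\Phi(x-V(u))\in\overline{\mathcal KV(u)}$, inequality (3) follows. ∎

### 2.2 Uniqueness theorem

**Theorem 2.1.** *Let $\mathcal K$ be nonempty, bounded and convex.*

*(i) If $\mathcal K$ is $(\mu,L)$-regular, every $\Gamma\in\mathcal G(\mathcal K)$ has exactly one Nash equilibrium $(\bar x,\bar y)$, and*
$$\mu\|x-\bar x\|\le\|\Phi(x)\|\le L\|x-\bar x\|\quad\text{for any }x\in X.\tag{4}$$

*(ii) The set $\mathcal K$ is regular if and only if, for some $\tau>0$, every game in $\mathcal G(\mathcal K^\tau)$ has exactly one Nash equilibrium.*

*Proof.* (i) By (2), $\mu\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le L\|x-x'\|$. It therefore suffices to find a zero of $\Phi$. Let $x_{n+1}=x_n-V(\Phi(x_n))$. Lemma 2.2 gives $\|\Phi(x_n)\|\le k^n\|\Phi(x_0)\|$ and $\|x_{n+1}-x_n\|\le k^n\|\Phi(x_0)\|/L$. So $(x_n)_n$ converges to a zero.

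(ii) If $\mathcal K$ is $(\mu,L)$-regular and $\tau<\mu$, then $\mathcal K^\tau$ is $(\mu-\tau,L+\tau)$-regular by the Neumann series, and (i) applies.

Conversely, the games with residual $Ax-b$, where $b\in X$ is arbitrary, show that every $A\in\mathcal K^\tau$ is bijective. Suppose that $\|Av\|\le\tau$ for some $A\in\mathcal K$ and some unit vector $v$. Then $A-\langle v,\cdot\rangle Av$ belongs to $\mathcal K^\tau$ and vanishes at $v$, which is impossible. So $\mathcal K$ is regular with $\mu=\tau$. ∎

### 2.3 Fitting classes of games

**Example 2.1** The games of [4, Theorem 2.1] have a continuously differentiable $\rho$ that is $\lambda$-Lipschitz and super monotone with constant $\gamma$. By Lemma 2.1(i), they belong to $\mathcal G(\mathcal K)$ for
$$\mathcal K=\{B-I:\ \|B\|\le\lambda,\ \langle Bv,v\rangle\ge\gamma\|v\|^2\text{ for any }v\}.$$
By the Lax–Milgram theorem and the expansion of $\|Bv-v\|^2$, this set is regular with $\mu=\gamma-1$ and $L^2=\lambda^2-2\gamma+1$. It contains $\mu I$, so $g(u)=\mu u$ and $V(u)=(\nu-1)u$. Moreover, $k$ equals the rate in (1).

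**Example 2.2** On $X=\mathbb R^2$, consider $\Gamma_\Psi$ with
$$\Psi(x)=\big(\phi_1(x_1)+\phi_2(x_2),\ \phi_3(x_1)-\phi_4(x_2)\big),$$
where $\phi_i\in C^2(\mathbb R)$ and $1\le\phi_i'\le\ell$. The slopes lie in the compact convex set
$$\mathcal K_\ell=\Big\{\begin{pmatrix}a&b\\c&-d\end{pmatrix}:a,b,c,d\in[1,\ell]\Big\}.$$
All determinants are at most $-2$, so $\mathcal K_\ell$ is regular and $D\Psi(\bar x)$ has eigenvalues of both signs. Consequently, $\bar x$ is an unstable fixed point of every affine relaxation $\delta I-(\delta-1)\rho$ with $\delta\neq1$.

For large $\ell$, no nonzero matrix $M$ makes all of $M\mathcal K_\ell$ monotone either. Otherwise, normalize $M$, divide $\mathcal K_\ell$ by $\ell$ and pass to a limit as $\ell\to\infty$. This gives $M\ne0$ such that each form $v\mapsto\langle Me_i,v\rangle v_j$ has constant sign. Then $Me_i$ is a multiple of both $e_1$ and $e_2$, so $M=0$, a contradiction.

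**Remark 2.1** The results on $\Phi$ use only property (2). They therefore apply to any finite number of players, with $\rho$ replaced by the joint best response map.

## 3 Theoretical approximation of the Nash equilibrium

### 3.1 The algorithm and its error bound

> **Least-Norm Adjusted Best Response Algorithm $(\mathcal V)$**
>
> (Step 0) Select $x_0\in X$.
>
> (Step $n$) Set $y_n=r_2(x_{n-1})$, $\ u_n=r_1(y_n)-x_{n-1}$ and $x_n=x_{n-1}-V(u_n)$.

**Theorem 3.1.** *Let $\mathcal K$ be $(\mu,L)$-regular and $\Gamma\in\mathcal G(\mathcal K)$. The iterates of $(\mathcal V)$ satisfy*
$$\|\Phi(x_n)\|\le k^n\|\Phi(x_0)\|,\qquad\|x_n-\bar x\|\le\frac{k^n}{\mu}\|\Phi(x_0)\|.\tag{5}$$
*If $r_2$ is continuous, $(x_n,y_n)_n$ converges strongly to $(\bar x,\bar y)$. If each $u_j$ is computed only within an error $\epsilon_j$ of $\Phi(x_{j-1})$, then*
$$\mu\|x_n-\bar x\|\le k^n\|\Phi(x_0)\|+2\sum_{j=1}^nk^{n-j}\epsilon_j .$$

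*Proof.* By (3), $\|\Phi(x_n)\|\le k\|u_n\|+\epsilon_n\le k\|\Phi(x_{n-1})\|+2\epsilon_n$. Induction and (4) give the estimates. The convergence of $(y_n)_n$ follows from $y_n=r_2(x_{n-1})$. ∎

**Remark 3.1** In Example 2.1, $(\mathcal V)$ is the algorithm $(\mathcal A)$ of [4]. The bound $k^n\|x_1-x_0\|/(1-k)$ of [4, Proposition 3.1] is then $1+k$ times the bound in (5).

Convexity cannot be avoided by a rule that depends only on the current residual and contracts its norm.

**Proposition 3.1.** *Let $\mathcal S$ be a bounded set of operators containing a bijective $A_0$. Suppose that some $c\in[0,1[$ and some map $W:X\to X$ satisfy $\|u-AW(u)\|\le c\|u\|$ for all $A\in\mathcal S$ and $u\in X$. Then the convex hull of $\mathcal S$ is regular.*

*Proof.* The inequality extends to every $A$ in the convex hull. It gives $\|W(u)\|\le2\|A_0^{-1}\|\|u\|$ and $\langle A^*u,W(u)\rangle\ge(1-c)\|u\|^2$. Thus $\|A^*u\|\ge\mu\|u\|$ with $\mu=(1-c)/(2\|A_0^{-1}\|)$. The method of continuity, applied on the segment from $A_0^*$ to $A^*$, shows that $A^*$ is bijective. Hence $A$ is bijective and $\|A^{-1}\|\le1/\mu$. ∎

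### 3.2 A regular set built on a tree

A product of plane rotations in consecutive coordinates is a unitary Hessenberg matrix, a standard object in the study of Krylov methods [11]. We place such products on all the branches of a tree, so that knowing $\mathcal K$ does not reveal which branch is used. The difficulty is to show that convex combinations of different branches remain invertible, with no loss in the constant.

Let $T$ be the tree of finite sequences of positive integers, with root $o$. Write $t^-$ for the parent of $t$, and $s\preceq t$ when $s$ is $t$ or an ancestor of $t$. Let $X=\ell^2(T)$, with basis $(e_t)_{t\in T}$. Fix $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$.

For $t\ne o$, let $U_t$ be the rotation
$$(u_{t^-},u_t)\mapsto(\alpha u_{t^-}-\beta u_t,\ \beta u_{t^-}+\alpha u_t),$$
which leaves all other coordinates unchanged. For any $t$, let $S_t$ multiply the coordinate $u_t$ by $\alpha$. If $o=t_0,t_1,\dots,t_n=t$ is the branch leading to $t$, define
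$$A_t:=U_{t_1}^*\cdots U_{t_n}^*S_t,\qquad\mathcal T:=\operatorname{conv}\{A_t:t\in T\}.$$
In particular, $A_o=S_o$.

**Lemma 3.1.** *A random variable that takes the real values $a_i$ with probabilities $p_i$, on finitely many outcomes $i$, has variance at most $\sum_i(1-p_i)a_i^2$.*

*Proof.* The variance equals $\sum_{i<j}p_ip_j(a_i-a_j)^2$, and
$$p_ip_j(a_i-a_j)^2=(p_i+p_j)(p_ja_i^2+p_ia_j^2)-(p_ja_i+p_ia_j)^2\le p_ja_i^2+p_ia_j^2 .$$
Summing over $i<j$ gives the claim. ∎

**Proposition 3.2.** *The set $\mathcal T$ is $(\alpha,1)$-regular.*

*Proof.* Let $A\in\mathcal T$. Clearly $\|A\|\le1$, and $A-I$ has finite rank. By the Fredholm alternative, it suffices to prove that $\|A^*u\|\ge\alpha\|u\|$ for every $u$.

Write $A=\mathbb E A_\omega$, where $\omega$ is a random vertex with finitely many values, and put $\xi:=A_\omega^*u$. Define $\sigma_o=u_o$, $w_o=0$ and, for $t\ne o$,
$$\sigma_t=\beta\sigma_{t^-}+\alpha u_t,\qquad w_t=\alpha\sigma_{t^-}-\beta u_t .$$
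These numbers do not depend on $\omega$. For $t\neq o$ they satisfy
$$u_t=\alpha\sigma_t-\beta w_t,\qquad w_t^2+\sigma_t^2=\sigma_{t^-}^2+u_t^2.\tag{6}$$
Applying in order the rotations on the branch of $\omega$, and then $S_\omega$, we find
$$\xi_t=\begin{cases}u_t&\text{if }t\not\preceq\omega,\\ \alpha\sigma_t-\beta u_s&\text{if }s\preceq\omega\text{ for a child }s\text{ of }t,\\ \alpha\sigma_t&\text{if }t=\omega.\end{cases}$$
Only $S_\omega$ changes the norm, so
$$\mathbb E\|\xi\|^2=\|u\|^2-\beta^2\,\mathbb E\sigma_\omega^2.\tag{7}$$

Let $\pi_t:=\mathbb P(t\preceq\omega)$, so that $\pi_o=1$. By (6), the variable $(\alpha\sigma_t-\xi_t)/\beta$ equals $w_t$ on an event of probability $1-\pi_t$. For each child $s$ of $t$, it equals $u_s$ on an event of probability $\pi_s$. On the remaining event it is zero. Lemma 3.1 gives
$$\operatorname{Var}\xi_t\le\beta^2\Big(\pi_tw_t^2+\sum_{s:\,s^-=t}(1-\pi_s)u_s^2\Big).\tag{8}$$
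Summing the second identity of (6) along the branch of $\omega$ and taking expectations, we obtain
$$\sum_t\pi_tw_t^2=\sum_t\pi_tu_t^2-\mathbb E\sigma_\omega^2 .$$
The sum of (8) over $t$ is therefore at most $\beta^2(\|u\|^2-\mathbb E\sigma_\omega^2)$. Together with (7), this yields
$$\|A^*u\|^2=\mathbb E\|\xi\|^2-\sum_t\operatorname{Var}\xi_t\ge(1-\beta^2)\|u\|^2=\alpha^2\|u\|^2 .\qquad∎$$

### 3.3 Optimality of the error bound

**Definition 3.1** A *local algorithm with $N$ rounds and width $m$* knows $\mathcal K$ and may use a random seed, on which it depends measurably.

- In round $0$ it receives the germ of $\Phi$ at the starting point $x_0=0$.
- In each of the rounds $1,\dots,N-1$ it chooses at most $m$ points, using the seed and the earlier answers, and receives the germs of $\Phi$ at those points.
- It then returns a point $x_N$.

Two maps have the same germ at a point if they agree on some neighbourhood of it. In a game $\Gamma_\Psi$, the germ of $\Psi$ at $y$ determines $r_1(y)$, as well as the values and all derivatives of both payoffs at every profile $(x,y)$. On these games the definition thus covers best response, payoff-based, gradient and Newton-type methods, with unlimited memory. The first $N$ steps of $(\mathcal V)$ form a local algorithm of width one.

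**Theorem 3.2.** *Let $0<\mu<L$ and $\theta\in\,]0,1[$. There is a $(\mu,L)$-regular set $\mathcal K$ on a separable Hilbert space with the following property. For any $N,m\ge1$, any $\epsilon>0$ and any local algorithm with $N$ rounds and width $m$, there is a game $\Gamma_\Psi\in\mathcal G(\mathcal K)$ with $C^\infty$ payoffs and $\Phi(x_0)\ne0$ for which, with probability at least $1-\epsilon$,*
$$\|x_N-\bar x\|\ge\frac{(\theta k)^N}{\mu}\|\Phi(x_0)\|,\qquad\|\Phi(x_N)\|\ge(\theta k)^N\|\Phi(x_0)\|.\tag{9}$$
*Consequently, for every $N$, both constants in (5) are the smallest that local algorithms can guarantee, even in expectation, for all $(\mu,L)$-regular sets.*

The proof lets the algorithm discover one new coordinate per round, a principle that goes back to Nemirovski and Yudin [14]. Jang and Ryu [13] proved that derivatives do not help deterministic methods in the case of contractions.

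*Proof.* For $\tau>0$ put $\alpha=\tau+(1+\tau)/\kappa$ and $\beta=\sqrt{1-\alpha^2}$. As $\tau\to0$, we have $\alpha\to1/\kappa$ and $\beta\to k$. Fix $\tau$ so small that $\alpha<1$ and $\beta(\alpha-\tau)/\alpha>\theta k$.

The statement is unchanged when $\mathcal K,\Psi,\mu,L$ are multiplied by the same positive number. We may thus assume that $\mu=\alpha-\tau$ and $L=1+\tau$. By Proposition 3.2, the set $\mathcal K:=\mathcal T^\tau$ is $(\mu,L)$-regular.

Now fix $N,m,\epsilon$ and let $c:=(1+4/\mu^2)^{1/2}$. Since $\beta^N/\alpha\ge(\beta\mu/\alpha)^N/\mu>(\theta k)^N/\mu$, there is $\eta>0$ such that
$$\frac{\beta^N}{\alpha}-\Big(1+\frac{2N}{\alpha}\Big)c\eta\ge\frac{(\theta k)^N}{\mu}.\tag{10}$$
Choose $\eta_0\in\,]0,\eta^2[$ and a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with
$$\chi=0\text{ on }]-\infty,\eta_0],\qquad\chi=1\text{ on }[\eta^2,+\infty[,\qquad h\chi'(h)\le\frac{\tau}{8N}\text{ for any }h.$$
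A smooth step in the variable $\ln h$, spread over a long enough interval, has these properties.

*1. The games.* Let $t$ be a vertex of depth $N$, with branch $t_0,\dots,t_N$. Let $P_n$ be the orthogonal projection onto the coordinates $s\succeq t_n$, and put
$$h_n(x):=\frac{\|P_nx\|^2}{1+\|x\|^2}\quad(0\le n\le N),\qquad\Delta_n:=A_{t_{n+1}}-A_{t_n}\quad(0\le n<N).$$
Then $h_0\ge\dots\ge h_N$ and $\|\Delta_n\|\le2$. The operators $S_{t_n}$, $S_{t_{n+1}}$ and $U^*_{t_{n+1}}$ fix every vector of $\ker P_n$, so $\Delta_n=\Delta_nP_n$. Define the $C^\infty$ map
$$\Psi_t(x):=A_ox+\sum_{n=0}^{N-1}\chi(h_n(x))\,\Delta_nx-e_o .\tag{11}$$
It satisfies $\|\Psi_t(0)\|=1$, and its derivative is
$$D\Psi_t(x)=\Big[A_o+\sum_{n=0}^{N-1}\chi(h_n(x))\Delta_n\Big]+\sum_{n=0}^{N-1}\chi'(h_n(x))\,\langle\nabla h_n(x),\cdot\rangle\,\Delta_nP_nx .$$
The numbers $\chi(h_n(x))$ lie in $[0,1]$ and do not increase with $n$. The bracket is therefore a convex combination of $A_{t_0},\dots,A_{t_N}$.

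From $\nabla h_n(x)=2(P_nx-h_n(x)x)/(1+\|x\|^2)$ we get $\|P_nx\|\,\|\nabla h_n(x)\|\le4h_n(x)$. Hence the last sum has norm at most $\sum_n8h_n(x)\chi'(h_n(x))\le\tau$. By Lemma 2.1, $\Gamma_{\Psi_t}\in\mathcal G(\mathcal K)$.

*2. The position of the equilibrium.* By (4), the zero $\bar x$ of $\Psi_t$ has norm at most $1/\mu$. It satisfies
$$A_t\bar x-e_o=\sum_{n=0}^{N-1}\big(1-\chi(h_n(\bar x))\big)\Delta_nP_n\bar x .$$
Every nonzero term has $h_n(\bar x)<\eta^2$, and so $\|P_n\bar x\|\le c\eta$. Thus $\|\bar x-A_t^{-1}e_o\|\le2Nc\eta/\alpha$. The vector $A_t^{-1}e_o=S_t^{-1}U_{t_N}\cdots U_{t_1}e_o$ has $t$-coordinate $\beta^N/\alpha$. We claim that
$$h_N(x)<\eta_0\quad\Longrightarrow\quad\|x-\bar x\|\ge(\theta k)^N/\mu.\tag{12}$$
If $\|x\|>2/\mu$, then $\|x-\bar x\|>1/\mu$. Otherwise $|\langle x,e_t\rangle|\le\|P_Nx\|\le c\eta$, and (12) follows from (10) by comparing $t$-coordinates.

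*3. The information received.* Fix the seed and draw $t$ uniformly from $\{1,\dots,b\}^N$, where $b\ge Nm/(\epsilon\eta_0)$. Let $\Psi_t^{(n)}$ be the map (11) with only the first $n$ terms of the sum retained. It depends on $t$ only through $t_n$.

Consider an auxiliary run in which round $n$ is answered with the germs of $\Psi_t^{(n)}$. If the algorithm is undefined on some sequence of answers, extend it arbitrarily. Regard the output as the only point of round $N$.

For $1\le n\le N$, each point $x$ of round $n$ in this run depends only on $t_{n-1}$. The subtrees of the $b$ possible vertices $t_n$ are disjoint, so
$$\mathbb E[h_n(x)\mid t_{n-1}]\le1/b .$$
By Markov's inequality and a union bound, the following event has probability at least $1-\epsilon$: for every $n$, all points $x$ of round $n$ satisfy $h_n(x)<\eta_0$. Round $0$ is included, because $h_0(0)=0$.

On this event, $\chi\circ h_j$ vanishes near each point of round $n$ for all $j\ge n$. Hence $\Psi_t$ and $\Psi_t^{(n)}$ have the same germ there. By induction on $n$, the auxiliary run coincides with the true run on $\Gamma_{\Psi_t}$. Then (12) gives the first inequality in (9), and (4) gives the second.

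Averaging over the seed, we find one vertex $t$ for which (9) holds with probability at least $1-\epsilon$. The last assertion follows from Theorem 3.1 by letting $\theta\to1$ and $\epsilon\to0$. ∎

**Remark 3.2** The games $\Gamma_{\Psi_t}$ belong to the class $\mathcal H$ of [4], since $D_x^2F=D_y^2G=-I$ and the mixed derivatives are bounded. Theorem 3.2 concerns the worst regular set. Particular sets, such as that of Example 2.1 with $\kappa$ large, admit faster algorithms.

## 4 Numerical approximation of the Nash equilibrium

The lower bound uses many dimensions. We now show that in $X=\mathbb R^p$ the dependence on $\kappa$ becomes logarithmic for every regular set. Replacing $\mathcal K$ by its closure, we take it to be compact. We denote the closed unit ball by $\mathbb B$.

### 4.1 A centerpoint lemma

We keep a finite set of candidate solutions and query a point at which any large residual discards a fixed fraction of them. This plan, and the use of a fixed point theorem to find the query, come from [7, 12], where the candidates are cut by the bisectors of a norm. Here no contraction property is available, and the cuts come from $\mathcal K$ itself.

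**Lemma 4.1.** *Let $\mathcal K$ be a compact $(\mu,L)$-regular set on $\mathbb R^p$. Let $Z\subset\mathbb R^p$ be finite and nonempty, let $\delta>0$, and put $C(v):=\mathcal Kv+\delta\mathbb B$. There is $x\in\mathbb R^p$ such that*
$$\#\{z\in Z:u\in C(x-z)\}\le\frac{p}{p+1}\,\#Z\quad\text{whenever }\|u\|\ge(\kappa+2)\delta.\tag{13}$$

*Proof.* Let $U(x)$ be the set of vectors $u$ of norm at least $(\kappa+2)\delta$ that violate (13). Suppose that $U(x)\neq\emptyset$ for every $x$. The graph of $U$ is closed, being a finite union of closed sets indexed by the subsets of $Z$ with more than $\frac p{p+1}\#Z$ elements. With $D:=\delta+L\max_{z\in Z}\|z\|$, we have
$$W(x):=\operatorname{conv}U(x)\subseteq\mathcal Kx+D\mathbb B.\tag{14}$$
By Carathéodory's theorem, $W$ has a closed graph and nonempty compact convex values.

We claim that $0\notin W(x)$. Otherwise $0$ is a convex combination of some $u_0,\dots,u_p\in U(x)$. Each $u_i$ lies outside $C(x-z)$ for fewer than $\#Z/(p+1)$ points $z$. So one set $C(x-z)$ contains all the $u_i$, and by convexity it contains $0$. This gives $\mu\|x-z\|\le\delta$, whence $\|u_0\|\le(\kappa+1)\delta$, a contradiction.

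Fix $A_0\in\mathcal K$ and $M>D/\mu$, and let $\Pi$ be the projection onto $M\mathbb B$. By Kakutani's theorem, the correspondence
$$(x,y)\mapsto\{\Pi(x-A_0^{-1}y)\}\times W(x)$$
has a fixed point $(x,y)$ in $M\mathbb B\times(LM+D)\mathbb B$. Then $-A_0^{-1}y$ is a nonzero outer normal to $M\mathbb B$ at $x$. Hence $\|x\|=M$ and $y=-sA_0x$ for some $s>0$.

By (14), some $A\in\mathcal K$ satisfies $\|(A+sA_0)x\|\le D$. But $(A+sA_0)/(1+s)\in\mathcal K$, so this norm is at least $(1+s)\mu M>D$. This contradiction proves the lemma. ∎

### 4.2 The Centerpoint Best Response Algorithm

The inputs are an accuracy $\epsilon>0$, a point $x_0$ and a radius $R\ge\|x_0-\bar x\|$. By (4), one may take $R=\|\Phi(x_0)\|/\mu$.

> **Centerpoint Best Response Algorithm $(\mathcal C)$**
>
> (Step 0) Set $\eta=\epsilon/(7\kappa^2)$ and $\delta=2L\eta$. Let $Z_0$ be a maximal $\eta$-separated subset of $x_0+R\mathbb B$.
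>
> (Step $n$) Take $x_n$ satisfying (13) for $Z_{n-1}$, and compute $u_n$ with $\|u_n-\Phi(x_n)\|\le L\eta$. If $\|u_n\|<(\kappa+2)\delta$, return $x_n$. Otherwise set $Z_n=\{z\in Z_{n-1}:u_n\in C(x_n-z)\}$.

**Theorem 4.1.** *Let $\mathcal K$ be $(\mu,L)$-regular on $\mathbb R^p$ and $\Gamma\in\mathcal G(\mathcal K)$. Then $(\mathcal C)$ returns a point within distance $\epsilon$ of $\bar x$ after at most*
$$1+p(p+1)\ln\Big(1+\frac{14\kappa^2R}{\epsilon}\Big)$$
*steps.*

*Proof.* A comparison of volumes gives $\#Z_0\le(1+2R/\eta)^p$. By maximality, some $z^*\in Z_0$ lies within $\eta$ of $\bar x$, and so $\|\Phi(z^*)\|\le L\eta$. Thus $u_n$ is within $\delta$ of $\Phi(x_n)-\Phi(z^*)\in\mathcal K(x_n-z^*)$, and $z^*$ is never discarded.

After $n$ steps without stopping, (13) gives $1\le\#Z_n\le e^{-n/(p+1)}\#Z_0$. This proves the bound on the number of steps. At the last step, (4) yields
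$$\mu\|x_n-\bar x\|\le(\kappa+2)\delta+L\eta\le7\kappa L\eta=\mu\epsilon.\qquad∎$$

**Remark 4.1** As in [4], the approximate residuals can be obtained from payoff comparisons alone. Let $Y=\mathbb R^q$ and let $r_1$ be $\lambda_1$-Lipschitz. Suppose that each payoff is $C^2$ in its player's variable, with Hessian between $-c_2I$ and $-c_1I$, where $c_1>0$.

For such a function $f$, the local variation method [8] makes coordinate moves of length $h$ as long as one of them strictly increases $f$. It terminates because the upper level sets of $f$ are bounded. At the final point, Taylor's formula gives $|\partial_if|\le c_2h/2$ for each $i$, and the distance to the maximizer is at most $\|\nabla f\|/c_1$. Applying the method to both players in turn therefore computes $\Phi(x)$ within
$$(\sqrt p+\lambda_1\sqrt q)\,\frac{c_2h}{2c_1}.$$
A suitable $h$ meets the tolerance of either $(\mathcal V)$ or $(\mathcal C)$.

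### 4.3 Rates of convergence in Hilbert spaces

The same gain is available in infinite dimension if the elements of $\mathcal K$ nearly agree on a subspace of finite codimension.

**Theorem 4.2.** *Let $\mathcal K$ be $(\mu,L)$-regular on a Hilbert space $X$ and $\Gamma\in\mathcal G(\mathcal K)$. Suppose that $A_0\in\mathcal K$ and a subspace $E$ of finite dimension $p\geq1$ satisfy*
$$\|(A-A_0)v\|\le\frac{\mu}{16\kappa^2}\|v\|\quad\text{for any }A\in\mathcal K,\ v\in E^\perp.\tag{15}$$
*Then, from any $x$, at most $2+p(p+1)\ln(1+448\kappa^7)$ exact evaluations of $\rho$ produce a point $x^+$ with $\|\Phi(x^+)\|\le\frac12\|\Phi(x)\|$.*

*Proof.* Evaluate $r:=\|\Phi(x)\|$, which we may assume positive. Let $Q$ be the orthogonal projection onto $E$. The map $\varphi(a):=QA_0^{-1}\Phi(x+a)$ on $E$ has slopes in the convex set $\mathcal K':=\{QA_0^{-1}A|_E:A\in\mathcal K\}$.

Let $A\in\mathcal K$ and $B=A_0^{-1}A$, so that $\|B\|\le\kappa$ and $\|B^{-1}\|\le\kappa$. For $a\in E$ put $v=(I-Q)Ba$. Then $B(a-v)=QBa-(B-I)v$, and (15) gives
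$$\frac{\|a\|}{\kappa}\le\frac{\|a-v\|}{\kappa}\le\|QBa\|+\frac{\|a\|}{16\kappa}.$$
Hence $\mathcal K'$ is $(1/(2\kappa),\kappa)$-regular.

Apply Theorem 4.1 to $\Gamma_\varphi$, starting from $0$, with $R=2\kappa r/\mu$ and $\epsilon=r/(4\kappa L)$. In at most $1+p(p+1)\ln(1+448\kappa^7)$ evaluations it returns a point $a$ with
$$L\|\varphi(a)\|\le r/4,\qquad\|a\|\le R+\epsilon\le3\kappa r/\mu .$$
The last evaluation also provides $d:=A_0^{-1}\Phi(x+a)$. This vector satisfies $Qd=\varphi(a)$ and $\|d\|\le(r+L\|a\|)/\mu\le4\kappa^2r/\mu$. Put $x^+:=x+a-(I-Q)d$. By (2) and (15),
$$\|\Phi(x^+)\|\le\|A_0Qd\|+\frac{\mu}{16\kappa^2}\|d\|\le\frac r4+\frac r4 .\qquad∎$$

By (4), $n$ repetitions of this procedure bring the error below $2^{-n}\|\Phi(x_0)\|/\mu$.

**Remark 4.2** Theorems 4.1 and 4.2 bound the number of best responses. The set $Z_0$ is exponentially large in $p$, and we do not claim that the points $x_n$ can be found in polynomial time.
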